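# Planning with Cube Root Horizon Dependence via Regularized Constraint Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Value iteration solves a discounted Markov decision process (MDP) with $m$ nonzero transition probabilities and effective horizon $H$ in time $\widetilde O(mH)$. Variance reduction improves this when the transitions are dense. On sparse models, published methods that scale linearly in $m$ still do the work of about $H$ passes over the model. We show that the work of $\widetilde O(H^{1/3})$ passes suffices when there are many actions. For an MDP with $n$ states and $N$ state-action pairs, we compute an $\epsilon$-optimal policy in expected time $\widetilde O(m+m^{2/3}(NH)^{1/3}+nH^{c})$. Here $c$ is an absolute constant and the dependence on $1/\epsilon$ is polylogarithmic. No mixing or ergodicity assumption is needed. The algorithm samples Bellman constraints and regularizes the value vector by a Dirichlet energy, which lets it find violated constraints without reading most of the model.

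## 1 Introduction

Computing a near-optimal policy from a known model is the basic planning problem of reinforcement learning. Its classical solution, value iteration, reads the whole model $\widetilde O(H)$ times, where $H=1/(1-\gamma)$ and $\gamma$ is the discount factor. Variance-reduced methods make a sweep cheaper by sampling successor states, but they still touch every state-action pair in every sweep. They gain nothing when each pair has only a few successors. We ask whether order $H$ work per pair is necessary for an algorithm that is nearly linear in the model size.

The linear programming (LP) formulation gives reason for doubt. It has one variable per state and one constraint per pair, and only one constraint per state is needed to determine the solution. It is natural to solve the program on a sample of the constraints, find the violated ones, and make them more likely to be sampled again. Two obstacles keep this plan from beating value iteration.

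First, information may advance by only one transition per round. Order $H$ rounds may then be needed, and looking for violated constraints costs a pass in each. One would like to inspect only the constraints whose slack has changed, but the solutions of successive sampled programs can differ everywhere.

Second, the obvious remedy introduces bias. A regularizer that penalizes differences of values across transitions makes successive solutions close. But the optimal values can differ by order $H$ across most transitions, and the regularizer then pulls the solution far from them.

We overcome both obstacles. A weighted Dirichlet energy lets us track all slacks to precision $\Delta$, over the whole run, with $\widetilde O(H/\Delta^2)$ work per pair on average. Violations smaller than $\Delta$ are removed by $\widetilde O(\Delta)$ exact passes. Balancing the two costs gives the cube root. To control the bias, we weight each pair by its inverse slack at a point near the center of the feasible region. Under these weights every feasible vector has small energy, and the weights can be computed by $O(\log\log H)$ runs of the same procedure.

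## 2 Related Work

Value iteration takes time $\widetilde O(mH)$ (Tseng, 1990). Sidford et al. (2018) obtained $\widetilde O(m+NH^3)$ by variance reduction, and Jin et al. (2024) improved this to $\widetilde O(m+NH^2)$. Jin et al. (2025) reduce an MDP to a sequence of MDPs with a shorter horizon, which together with the previous bound gives $\widetilde O(m+\sqrt{mN}\,H)$. All of these bounds are at least $NH$. With a generative model, the optimal sample complexity has recently been attained at every accuracy without storing a model (arXiv:2612.20059). That result concerns unknown transitions, whereas we are given the model.

Interior point methods depend only polylogarithmically on $H$. They take time $\widetilde O(m\sqrt n+n^{2.5})$ (Lee & Sidford, 2014) or $\widetilde O(Nn+n^{2.5})$ (van den Brand et al., 2021). On sparse models these bounds exceed the input size by a power of $n$.

Our proof uses several known techniques.

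- Doubling the weights of violated constraints is due to Clarkson (1995). Assadi (2024) uses it for approximate matching, with a number of rounds governed by the accuracy rather than the dimension. Constraint sampling for MDPs goes back to de Farias & Van Roy (2004).
- Tracking changes of a potential across edges by expander decompositions and dyadic time intervals follows van den Brand et al. (2020).
- Lemma 4 is a pointwise form of the total variance argument of Azar et al. (2013).
- Our inner solver minimizes a smoothed program over value vectors in the $\ell_\infty$ geometry, using plug-in estimates of advantages. Pacchiano et al. (2021) use these devices for relative entropy policy search.

The new ingredients are the energy regularizer, the computation of its weights, and the two-precision scheme that combines it with constraint sampling.

## 3 Contributions

1. We solve any discounted MDP to high accuracy in expected time $\widetilde O(\mathcal T)$, where
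$$\mathcal T=m+m^{2/3}(NH)^{1/3}+nH^c$$
(Theorem 1). If $m\ge nH^c$, this is at most $\widetilde O(mH^{1/3})$. If also $m\ge NH$, it is nearly linear. The bound of Jin et al. (2024) is nearly linear when $m\ge NH^2$.
2. For every ratio $m/n$, we improve on value iteration by a factor $\min\{H,(m/n)^{1/c}\}^{2/3}$, up to logarithms (Corollary 1).
3. We show that every MDP admits efficiently computable weights under which all feasible corrections to a value vector have logarithmic energy (Lemmas 4 and 5).

The constant $c$ is large: our proof gives $c=31$, and we have not optimized it. We therefore answer the question for MDPs with many actions. We obtain no improvement when $m=O(n)$, and we do not claim that the exponent $1/3$ is optimal.

## 4 Background

### 4.1 Planning as an LP

An MDP has a set $V$ of $n$ states and a set $Z$ of $N$ state-action pairs, which we call *rows*. Row $z$ belongs to a state $s_z$ and has a reward $r_z\in[0,1]$ and a transition distribution $P_z$. Every state owns at least one row. The optimal value $v^*$ is the fixed point of the Bellman operator
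$$(\mathsf Tv)(s)=\max_{z:s_z=s}\,(r_z+\gamma P_z\cdot v).$$
A policy $\pi$ is $\epsilon$-optimal if $v^\pi\ge v^*-\epsilon$. Inequalities between vectors are entrywise, and $a^+=\max(a,0)$, $a^-=\max(-a,0)$. We assume $\epsilon\le1$. We also assume $H\ge2$, since otherwise value iteration takes nearly linear time.

We count arithmetic operations and random draws. The notation $\widetilde O$ hides polylogarithmic factors in $mH/\epsilon$. A procedure *reliably* performs a task in a stated time if, for any prescribed $\beta$ with $1/\beta=\widetilde O(1)$, it can be made to do so with probability at least $1-\beta$. A composition of $\widetilde O(1)$ reliable procedures is reliable.

We work with the following normal form.

**Definition 1.** A *cost system* has states $V$, a sink $\bot$, and rows $Z$, with at least one row per state. Row $z$ has a cost $b_z\ge0$ and a distribution $p_z$ on $V\cup\{\bot\}$ with $p_z(\bot)\ge1/H$. Its size is $m=\sum_z|\operatorname{supp}p_z|$.

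An MDP gives such distributions through $p_z=\gamma P_z+(1-\gamma)\delta_\bot$, which changes $m$ by at most a factor of two. We extend every $x\in\mathbb R^V$ by $x(\bot)=0$ and put
$$(Lx)_z=x(s_z)-p_z\cdot x,\qquad \mathcal B=[0,H]^V.$$
For a collection $C$ of rows, let
$$\mathcal K(C)=\{x\in\mathcal B:(Lx)_z\le b_z\text{ for all }z\in C\}.$$
Elements of $\mathcal K(Z)$ are called *feasible*.

**Lemma 1.** The set $\mathcal K(C)$ contains $0$ and is closed under entrywise maxima. It has a greatest element $x^C$, which is the unique fixed point of
$$(\mathsf T_Cx)(s)=\min\Big\{H,\ \min_{z\in C:\,s_z=s}(b_z+p_z\cdot x)\Big\}.$$

*Proof.* The map $\mathsf T_C$ is monotone, preserves $\mathcal B$, and contracts by $1-1/H$ in $\ell_\infty$. Moreover, $x\in\mathcal K(C)$ if and only if $0\le x\le\mathsf T_Cx$. Closure under maxima follows from monotonicity. Iterating $\mathsf T_C$ from any such $x$ gives $x\le x^C$. ∎

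We write $x^\star=x^Z$. Then $x^\star\le x^C$ for every $C$.

### 4.2 Constraint Sampling

**Lemma 2.** Fix a distribution $\nu$ on $Z$, a vector $\tilde b\in\mathbb R^Z$, and $\alpha,\delta\in(0,1)$. Draw $k\ge8\alpha^{-1}(n\ln(N+1)+\ln(1/\delta))$ rows independently from $\nu$. With probability at least $1-\delta$, every set of the form $\{z:(Lx)_z>\tilde b_z\}$ that contains at most $n$ of the draws has $\nu$-mass at most $\alpha$.

*Proof.* These are the positivity sets of an affine space of functions of dimension at most $n$. Their VC dimension is at most $n$, so Sauer's lemma bounds their number by $(N+1)^n$. A set of mass above $\alpha$ receives more than $k\alpha\ge2n$ draws in expectation. By Chernoff's bound, it receives at most $n$ with probability at most $e^{-k\alpha/8}$. Take a union bound. ∎

Call $C$ a *net* if every $x\in\mathcal K(C)$ violates $(Lx)_z\le b_z$ on at most $N/(2H^2)$ rows. By Lemma 2, $\widetilde O(nH^2)$ uniform draws reliably form a net. Any collection containing a net is a net.

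> **Algorithm 1: Planning by regularized constraint sampling (sketch)**
>
> Start from $v=H\mathbf 1$ and repeat $O(\log(H/\epsilon))$ times:
> 1. Form the cost system whose costs are the rescaled slacks $Lv-r$.
> 2. Compute weights for the regularizer (Lemma 5).
> 3. Approximate $x^\star$ on states that own at least half of the rows (Lemma 6).
> 4. Freeze those states and return to step 2 with the rest, until no states remain (Lemma 7).
> 5. Subtract the rescaled solution from $v$.
>
> Return the greedy policy of $v$.

## 5 Regularized Constraint Sampling

A *tolerance* is a vector $\tau\in\mathbb R^Z$ with $\tau\ge1+b$. It defines the relative slack and the energy
$$\sigma_z(x)=\frac{b_z-(Lx)_z}{\tau_z},\qquad \mathcal E(x)=\frac1N\sum_z\frac{D_z(x)}{H\tau_z},$$
where $D_z(x)=\mathbb E_{s'\sim p_z}(x(s')-x(s_z))^2$. For $x\in\mathcal B$ we have $|\sigma_z(x)|\le H$ and $D_z(x)\le H^2$.

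We minimize $F=f+\mathcal E$ for two choices of $f$:
$$f_{\rm lin}(x)=\frac\Lambda N\sum_z\Big(1-\frac{x(s_z)}H\Big)\quad\text{with }\Lambda\ge1,$$
$$f_{\log}(x)=\Lambda-\frac1N\sum_z\psi(\sigma_z(x))\quad\text{with }\Lambda=\ln(1+H).$$
Here $\psi(a)=\ln(1+a)$ for $a\ge0$ and $\psi(a)=a-a^2/2$ for $a<0$. Both objectives are convex and nonnegative on $\mathcal B$, and both satisfy $f(0)\le\Lambda$.

Given $\eta\in(0,1]$, set
$$\Delta=\max\{1,(NH/m)^{1/3}\},\quad g=\lceil\log_2(3N)\rceil,\quad Q=\lceil gH/\Delta\rceil,\quad R=\lceil8g\Delta/\eta\rceil,$$
$$T=QR,\qquad\kappa=4(\Lambda+1)/\eta^2,\qquad\xi=1/(16H^2+T).$$
Both $\Lambda$ and $1/\eta$ will be $\widetilde O(1)$, so $T=\widetilde O(H)$. Let $k=\widetilde O(nH)$ be the sample size of Lemma 2 for $\alpha=1/T$ and $\delta=\beta/(10T)$.

> **Algorithm 2: Constraint sampling at two precisions**
>
> Initialize $\omega=\omega'=\mathbf 1\in\mathbb R^Z$ and an empty multiset $C$. Divide the steps $t=0,\dots,T-1$ into $R$ blocks of length $Q$. At step $t$:
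> 1. Add to $C$ a batch of $k$ independent rows drawn proportionally to $\omega$. If a block begins, also add $k$ rows drawn proportionally to $\omega'$.
> 2. Find $x_t\in\mathcal B$ that minimizes $\Phi_t=F+\Pi_t$ over $\mathcal B$ to additive error $\xi$, where
> $$\Pi_t(x)=\frac\kappa n\sum_{z\in C}(\sigma_z(x)^-)^2.$$
> 3. Update a vector $\hat\sigma$ so that $\|\hat\sigma-\sigma(x_t)\|_\infty\le\Delta$. Double $\omega_z$ for every row with $\hat\sigma_z<-2\Delta$.
> 4. If a block ends, compute $\sigma$ exactly at the average of its iterates. Double $\omega'_z$ for every row where the result is below $-\eta/2$.
>
> Return $C$ and $\bar x=\frac1T\sum_tx_t$.

Section 6 provides the subroutines for steps 2 and 3.

**Lemma 3.** Algorithm 2 reliably runs in time $\widetilde O(\mathcal T)$ and returns $\bar x\in\mathcal B$ and $C$, with $|C|=\widetilde O(nH^2)$, such that:

(a) $L\bar x\le b+\eta\tau$;

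(b) for every $t$, we have $F(x_t)\le\Lambda+1$ and $\langle\nabla F(x_t),x_t-y\rangle\le1$ for all $y\in\mathcal K(C)$.

The proof is in Appendix A.

### 5.1 Structural results for the energy

The tolerance must be small enough that the violation in (a) can be repaired. It must also be large enough that the energy causes little bias. The next definition measures both requirements.

**Definition 2.** A tolerance $\tau$ is *$W$-affordable*, with witness $w\in[0,WH]^V$, if $\tau+Lw\le W(1+b)$. Its *spread* relative to $C$ is
$$M(\tau,C)=\max_{x\in\mathcal K(C)}\frac1N\sum_z\sigma_z(x)^+.$$

The spread involves only first differences of $x$, yet it controls the energy. The reason is that the feasible region is closed under a rescaled squaring.

**Lemma 4.** If $C$ is a net, then $\mathcal E(x)\le2M(\tau,C)+1$ for every $x\in\mathcal K(C)$.

*Proof.* Let $y=x^2/(2H)\in\mathcal B$, with the square taken entrywise. Expanding $D_z$ gives
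$$(Ly)_z=\frac{x(s_z)}H(Lx)_z-\frac{D_z(x)}{2H}.$$
If $(Lx)_z\le b_z$, the first term is at most $b_z$, because $b_z\ge0$ and $0\le x(s_z)\le H$. Hence $y\in\mathcal K(C)$, and $D_z(x)/(H\tau_z)\le2\sigma_z(y)$ on every row that $x$ satisfies. These rows contribute at most $2M(\tau,C)$ to $\mathcal E(x)$. The others contribute at most $H/(2H^2)\le1$. ∎

The initial tolerance $1+b$ has spread at most $H$. Each run of Algorithm 2 with $f_{\log}$ reduces the bound on the spread to roughly its square root.

**Lemma 5.** In time $\widetilde O(\mathcal T)$ one can reliably compute a net $C$ of size $\widetilde O(nH^2)$, a tolerance $\tau$ and a witness $w$ such that $\tau$ is $W$-affordable and $M(\tau,C)\le M$, where
$$W=4\log_2H,\qquad M=72(1+\ln(1+H)).$$

The proof is in Appendix B.

### 5.2 Running time

A further run with $f_{\rm lin}$ now gives a feasible vector that is accurate on average. The sampled rows identify states where it is accurate.

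**Lemma 6.** Let $\rho\in(0,1)$ with $1/\rho=\widetilde O(1)$. In time $\widetilde O(\mathcal T)$ one can reliably compute a feasible $x$ and a set $U\subseteq V$ that owns at least half of the rows, such that $x\ge x^\star-8\rho H$ on $U$.

Freezing $U$ and recursing makes the guarantee uniform.

**Lemma 7.** In time $\widetilde O(\mathcal T)$ one can reliably compute a feasible $x$ with $x\ge x^\star-H/2$.

Both lemmas are proved in Appendix C. They yield our main result.

**Theorem 1.** There is a randomized algorithm that, given a discounted MDP and $\epsilon\in(0,1]$, always returns a deterministic $\epsilon$-optimal policy and a vector $v$ with $\|v-v^*\|_\infty\le\epsilon$. Its expected running time is
$$\widetilde O\big(m+m^{2/3}(NH)^{1/3}+nH^c\big),\qquad c=31.$$

*Proof.* We maintain a vector $v$ and a number $G$ with $Lv\ge r$ and $0\le v-v^*\le G$. Initially $v=H\mathbf 1$ and $G=H$.

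Form the cost system with $b=(H/G)(Lv-r)\ge0$. For every state $s$,
$$\min_{z:s_z=s}\big[(Lv)_z-r_z+p_z\cdot(v-v^*)\big]=v(s)-v^*(s).$$
Thus $(H/G)(v-v^*)\in\mathcal B$ is a fixed point of $\mathsf T_Z$, and so it equals $x^\star$. Take $x$ from Lemma 7 and replace $v$ by $v-(G/H)x$. Feasibility preserves $Lv\ge r$, and $x^\star-H/2\le x\le x^\star$ lets us replace $G$ by $G/2$.

After $O(\log(H/\epsilon))$ repetitions we have $G\le\epsilon/H$. Since $v^*\le\mathsf Tv\le v$,
$$0\le v-\mathsf Tv\le\epsilon/H.\tag{1}$$
For any $v$ satisfying (1), its greedy policy $\pi$ obeys $v-\epsilon\le v^\pi\le v^*\le v$.

The whole computation is reliable, so with probability at least $1/2$ it reaches (1) within a budget of $\widetilde O(\mathcal T)$. Condition (1) can be checked in time $O(m)$. We restart if the budget is exceeded or the check fails. ∎

When $nH^c$ dominates, we combine the theorem with the horizon reduction of Jin et al. (2025).

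**Corollary 1.** Let $H'=\min\{H,\max\{2,(m/n)^{1/c}\}\}$. An $\epsilon$-optimal policy can be computed in expected time $\widetilde O(mH/H'^{2/3})$.

*Proof.* Let $\gamma'=1-1/H'$. Let $\Psi(v)$ be the optimal value for discount $\gamma'$ and rewards $r+(\gamma-\gamma')Pv$. The map $\Psi$ fixes $v^*$ and contracts by $(\gamma-\gamma')H'=1-H'/H$.

Iterate $\Psi$ from $0$, computing each value to accuracy $\epsilon/(4H^2)$ and clipping to $[0,H]$. After $\widetilde O(H/H')$ iterations, $\|v-v^*\|_\infty\le\epsilon/(2H)$, so the greedy policy is $\epsilon$-optimal. After rescaling the rewards, Theorem 1 performs each iteration in expected time $\widetilde O(mH'^{1/3})$. ∎

## 6 Stochastic Subroutines

Steps 2 and 3 of Algorithm 2 run $\widetilde O(H)$ times, so neither can afford a pass over the model. Step 2 only needs averages over rows, and these can be estimated by sampling.

**Lemma 8.** After $O(m)$ preprocessing, step 2 can be performed with probability at least $1-\delta$ in time $\widetilde O(nH^{30}\log(2/\delta))$.

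Step 3 needs information about every row. We obtain it from sparse estimates of changes in slack, at a cost proportional to the energy of the change.

**Lemma 9.** Fix a tolerance $\tau$ and $\theta>0$ with $1/\theta=\widetilde O(1)$. In time $\widetilde O(m)$ one can reliably build a data structure with the following property. Given $h\in[-H,H]^V$ and $\delta$, it lists the nonzero entries of a vector $q\in\mathbb R^Z$ that satisfies
$$|q_z-(Lh)_z/\tau_z|\le\theta\quad\text{for all }z$$
with probability at least $1-\delta$. The expected query time is $\widetilde O\big((n+NH\mathcal E(h)/\theta^2)\log(2/\delta)\big)$. Queries use fresh randomness and may be chosen adaptively.

The proofs are in Appendix D.

## 7 Conclusion

We have shown that discounted MDPs with many actions can be solved to high accuracy with the work of $\widetilde O(H^{1/3})$ passes over the model. Two questions remain. The first is how far the term $nH^c$ can be reduced. It comes from solving the sampled programs with a generic first-order method. The second is whether time $\widetilde O(m+n\,\mathrm{poly}(H))$ is possible. Our data structure pays for changes across individual transitions even when they cancel within a row, and avoiding this cost would lower the exponent.

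## A Proof of Lemma 3

Apply Lemma 2 to each of the at most $2T$ batches, conditionally on the past, with $\tilde b=b+\eta\tau/2$. Use $\delta=\beta/(10T)$ also in each call to Lemma 8 and each query to Lemma 9. We work on the event that all of these succeed and that the data structure is built correctly. The size of $C$ is at most $2Tk=\widetilde O(nH^2)$.

**Part (b).** Since $\Pi_t(0)=\mathcal E(0)=0$, we have $\Phi_t(x_t)\le\Lambda+\xi$. All terms of $\Phi_t$ are nonnegative, so
$$F(x_t)\le\Lambda+1,\qquad\Pi_t(x_t)\le\Lambda+1.\tag{2}$$

Let $y\in\mathcal K(C)$, $d=y-x_t$ and $\alpha=1/(8H^2)$. As $\Pi_t$ is convex and $\Pi_t(y)=0$, we have $\Pi_t(x_t+\alpha d)\le\Pi_t(x_t)$. Near-optimality of $x_t$ therefore gives $F(x_t+\alpha d)\ge F(x_t)-\xi$.

We have $\|d\|_\infty\le H$ and $|\psi''|\le1$. Hence the second derivative of $F$ along $d$ is at most $4H^2+8H\le8H^2$. Thus
$$-\xi\le\alpha\langle\nabla F(x_t),d\rangle+\alpha/2,$$
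and $\langle\nabla F(x_t),x_t-y\rangle\le\frac12+8H^2\xi\le1$.

**Part (a).** Each member of $C$ with $\sigma_z(x_t)<-\eta/2$ contributes more than $(\Lambda+1)/n$ to $\Pi_t(x_t)$. By (2) there are at most $n$ such members. Lemma 2 then shows that the set $\{z:\sigma_z(x_t)<-\eta/2\}$ carries at most a $1/T$ fraction of $\omega$.

Every row doubled in step 3 has $\sigma_z(x_t)<-\Delta$, so it lies in this set. The total weight therefore never exceeds $N(1+1/T)^T\le3N$, and each $\omega_z$ is doubled at most $g$ times. At all other steps $\sigma_z(x_t)\ge-3\Delta$. Since $\sigma_z$ is affine and at least $-H$, the average $\bar x_j$ of block $j$ satisfies
$$\sigma_z(\bar x_j)\ge-3\Delta-gH/Q\ge-4\Delta\quad\text{for all }z.\tag{3}$$

Let $t_0$ be the first step of block $j$. The penalties are convex and increase with $t$, so (2) gives $\Pi_{t_0}(\bar x_j)\le\Lambda+1$. Apply the same argument to the batch drawn from $\omega'$ at step $t_0$. Step 4 doubles at most a $1/T$ fraction of $\omega'$, and so each $\omega'_z$ is doubled at most $g$ times. In all other blocks $\sigma_z(\bar x_j)\ge-\eta/2$. Together with (3), this gives
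$$\sigma_z(\bar x)\ge-\eta/2-4\Delta g/R\ge-\eta,$$
which is (a).

**Stability of the iterates.** Let $\mu_t=\min_{\mathcal B}\Phi_t$. This sequence is nondecreasing and lies in $[0,\Lambda]$. The function $\Phi_t-\mathcal E$ is convex, and $\mathcal E$ is a quadratic form. So for $t'<t$,
$$\mu_{t'}\le\Phi_{t'}\Big(\frac{x_{t'}+x_t}2\Big)\le\frac{\Phi_{t'}(x_{t'})+\Phi_{t'}(x_t)}2-\frac{\mathcal E(x_t-x_{t'})}4.$$
Using $\Phi_{t'}\le\Phi_t$, we obtain
$$\mathcal E(x_t-x_{t'})\le2(\mu_t-\mu_{t'})+4\xi.\tag{4}$$

**Implementation of step 3.** Let $J=\lceil\log_2T\rceil$ and build the structure of Lemma 9 with $\theta=\Delta/J$. Compute $\sigma(x_0)$ exactly. For $t\ge1$, let $\mathrm{par}(t)$ be $t$ with its lowest nonzero binary digit cleared. At step $t$, query $h_t=x_t-x_{\mathrm{par}(t)}$ and call the answer $q^t$. Maintain
$$\hat\sigma=\sigma(x_0)-q^t-q^{\mathrm{par}(t)}-q^{\mathrm{par}(\mathrm{par}(t))}-\cdots,$$
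where the sum stops before index $0$. It has at most $J$ terms, so the error is at most $\Delta$.

As $t$ advances, each $q^t$ enters this sum once and leaves it at most once. Maintaining $\hat\sigma$ and the list of rows with $\hat\sigma_z<-2\Delta$ therefore takes time proportional to the output of the queries.

**Running time.** The intervals $[\mathrm{par}(t),t]$ have at most $J$ different lengths, and those of one length have disjoint interiors. By (4) and $\xi\le1/T$,
$$\sum_t\mathcal E(h_t)\le2J\Lambda+4.$$
The expected time spent on queries before any subroutine fails is therefore $\widetilde O(nT+NH/\Delta^2)$. By Markov's inequality, the same bound holds reliably.

Store each weight vector in a binary tree of partial sums, so that a draw or an update costs $\widetilde O(1)$. There are at most $2Ng$ doublings and $\widetilde O(nH^2)$ draws. The exact passes cost $O(mR)=\widetilde O(m\Delta)$. Step 2 costs $\widetilde O(nH^{31})$ in total. Finally, our choice of $\Delta$ gives
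$$m\Delta+NH/\Delta^2=O\big(m+m^{2/3}(NH)^{1/3}\big).\qquad∎$$

## B Proof of Lemma 5

Start with a sampled net $C$, the tolerance $\tau=1+b$, and the witness $w=0$. This tolerance is $1$-affordable and has spread at most $H$.

One round runs Algorithm 2 with $f_{\log}$ and $\eta=1$, obtains $\bar x$ and $C'$, and sets
$$\tau^{\rm new}=\tau+(b-L\bar x)^+,\qquad w^{\rm new}=2w+\bar x,\qquad C^{\rm new}=C\cup C'.$$
Below, $\sigma$ and $\mathcal E$ refer to the old tolerance.

**Affordability.** Suppose that $\tau$ is $W_i$-affordable. Lemma 3(a) gives $b-L\bar x\ge-\tau$, so $\tau^{\rm new}\le2\tau+b-L\bar x$. Hence
$$\tau^{\rm new}+Lw^{\rm new}\le2(\tau+Lw)+b\le(2W_i+1)(1+b).$$
Also $0\le w^{\rm new}\le(2W_i+1)H$. After $i$ rounds we may therefore take $W_i=2^{i+1}-1$.

**Spread.** Suppose that $M(\tau,C)\le M_i$ with $M_i\ge1$, and fix $y\in\mathcal K(C^{\rm new})$. Lemma 3(b) gives $\mathcal E(x_t)\le\Lambda+1$, and Lemma 4 gives $\mathcal E(y)\le3M_i$. By the Cauchy–Schwarz inequality for $\mathcal E$,
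$$\langle\nabla\mathcal E(x_t),x_t-y\rangle\ge-2\sqrt{3(\Lambda+1)M_i}.$$
Substituting this into the gradient inequality of Lemma 3(b) yields
$$\frac1N\sum_z\psi'(\sigma_z(x_t))\big(\sigma_z(y)-\sigma_z(x_t)\big)\le1+2\sqrt{3(\Lambda+1)M_i}.$$

We have $a\psi'(a)\le1$ for all $a$. Because $C$ is a net, $\sigma_z(y)$ is negative on at most a $1/(2H^2)$ fraction of the rows. On those rows $\psi'(\sigma_z(x_t))\,\sigma_z(y)^-\le(1+H)H\le2H^2$. Therefore
$$\frac1N\sum_z\psi'(\sigma_z(x_t))\,\sigma_z(y)^+\le3+2\sqrt{3(\Lambda+1)M_i}\le6\sqrt{(\Lambda+1)M_i}.$$

The function $\psi'$ equals $1-a$ for $a\le0$ and $1/(1+a)$ for $a\ge0$, so it is convex. Averaging over $t$ thus gives the same bound with $\bar x$ in place of $x_t$. Moreover,
$$\psi'(\sigma_z(\bar x))\ge\frac1{1+\sigma_z(\bar x)^+}=\frac{\tau_z}{\tau_z^{\rm new}}.$$
With $M_\infty=36(\Lambda+1)$, we conclude that
$$M(\tau^{\rm new},C^{\rm new})\le\sqrt{M_\infty M_i}.$$

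By induction we may take $M_i=M_\infty H^{2^{-i}}$. After $i=\lceil\log_2\log_2H\rceil$ rounds, $M_i\le2M_\infty=M$ and $W_i\le4\log_2H$. ∎

## C From average to uniform accuracy

### C.1 Proof of Lemma 6

Take $C,\tau,w,W,M$ from Lemma 5. Run Algorithm 2 with $f_{\rm lin}$ and the parameters
$$\eta=\rho/W,\qquad\Lambda=(2M+2)/\rho.$$
Let $\bar x$ and $C'$ be its output, and put $y=x^{C\cup C'}$.

Convexity, Lemma 3(b) and Lemma 4 give
$$f_{\rm lin}(\bar x)\le\frac1T\sum_tF(x_t)\le F(y)+1\le f_{\rm lin}(y)+2M+2.$$
Consequently,
$$\frac1N\sum_z\big(y(s_z)-\bar x(s_z)\big)\le\rho H.\tag{5}$$

**Restoring feasibility.** Let $x^\circ=(\bar x+\eta w)/(1+\rho)$, which lies in $\mathcal B$. By Lemma 3(a) and affordability,
$$L(\bar x+\eta w)\le b+\eta(\tau+Lw)\le(1+\rho)b+\rho,$$
so $Lx^\circ\le b+\rho$. Since $(L\mathbf 1)_z=p_z(\bot)\ge1/H$, it follows that $L(x^\circ-\rho H\mathbf 1)\le b$.

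The inequality $Lx\le b$ holds at $0$ and is preserved by entrywise maxima. Hence $x=(x^\circ-\rho H\mathbf 1)^+$ is feasible, and
$$\bar x-2\rho H\le x\le x^\star\le y.$$
By (5), the average of $(y-x)(s_z)$ over the rows is at most $3\rho H$. By Markov's inequality, the states with $y-x\le6\rho H$ own at least half of the rows.

**Finding $U$.** Apply $\mathsf T_{C\cup C'}$ to $0$ for $\lceil H\ln(2/\rho)\rceil$ iterations. Estimate each expectation to within $\rho/2$ from $\widetilde O(H^2)$ fresh successors. By Hoeffding's inequality and contraction, this reliably gives $\hat y$ with $\|\hat y-y\|_\infty\le\rho H$, in time $\widetilde O(nH^5)$.

Let $U=\{s:\hat y(s)-x(s)\le7\rho H\}$. This set contains every state with $y-x\le6\rho H$. On $U$ we have $x^\star\le y\le x+8\rho H$. ∎

### C.2 Proof of Lemma 7

Fix $\rho=1/(16(1+\log_2N))$ for the whole recursion, and write $d=8\rho H$. Obtain $x$ and $U$ from Lemma 6. If $U=V$, return $x$.

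Otherwise, form a cost system on $V'=V\setminus U$ from the rows owned by $V'$. Redirect all transitions into $U$ to the sink, and use the costs
$$b'_z=b_z+\sum_{s'\in U}p_z(s')x(s').$$
This system has at most $N/2$ rows and size at most $m$. Solve it recursively to obtain a feasible $x'$. Return the vector that equals $x$ on $U$ and $\max(x,x')$ on $V'$.

**Feasibility.** Both $x|_{V'}$ and $x'$ are feasible for the smaller system, so their maximum is too. This verifies the rows owned by $V'$. A row owned by $U$ remains satisfied, because the value of its owner is unchanged and the values of its successors have not decreased.

**Accuracy.** Since $x\ge x^\star-d$ on $U$, every row owned by $V'$ satisfies
$$x^\star(s_z)-d\le b_z+\sum_{s'\in V}p_z(s')(x^\star(s')-d)\le b'_z+\sum_{s'\in V'}p_z(s')(x^\star(s')-d)^+.$$
The right side is nonnegative. So $(x^\star-d)^+|_{V'}$ is feasible for the smaller system, whose greatest feasible vector is therefore at least $x^\star-d$.

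Each level of the recursion thus loses at most $d$. There are at most $1+\log_2N$ levels, for a total loss of at most $H/2$. ∎

## D Analysis of the stochastic subroutines

### D.1 Proof of Lemma 8

Prefix sums let us sample from any $p_z$ in time $\widetilde O(1)$. Let $e_s$ denote a coordinate vector, with $e_\bot=0$.

**Estimating gradients.** For a uniform row $z$ and $s'\sim p_z$, the vectors
$$\frac{2(x(s_z)-x(s'))}{H\tau_z}(e_{s_z}-e_{s'})\qquad\text{and}\qquad-\frac\Lambda He_{s_z}$$
are unbiased estimates of $\nabla\mathcal E(x)$ and $\nabla f_{\rm lin}(x)$, respectively.

Up to additive constants, the other terms of $\Phi_t$ have the form $a\,\mathbb E_{z\sim\nu}\chi(\sigma_z(x))$:

- For $f_{\log}$, take $a=1$, $\nu$ uniform on $Z$, and $\chi=-\psi$.
- For $\Pi_t$, take $a=\kappa|C|/n=\widetilde O(H^2)$, $\nu$ uniform on $C$, and $\chi(u)=(u^-)^2$.

In both cases $\chi'$ is $2$-Lipschitz and bounded by $2H$ in absolute value on $[-H,H]$.

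To estimate the gradient of such a term, draw $z\sim\nu$. Form the empirical estimate $\tilde\sigma$ of $\sigma_z(x)$ from $k_1$ successors. Draw one more successor $s'$ and output
$$-a\chi'(\tilde\sigma)(e_{s_z}-e_{s'})/\tau_z.$$
Since $\mathbb E|\tilde\sigma-\sigma_z(x)|\le H/\sqrt{k_1}$, the bias has $\ell_1$ norm at most $4aH/\sqrt{k_1}$.

The combined estimate of $\nabla\Phi_t(x)$ has $O(1)$ nonzero entries and $\ell_1$ norm $\widetilde O(H^3)$. Average $k_2$ independent copies, and apply Hoeffding's inequality to each of the $2^n$ sign vectors. The $\ell_1$ error is then at most $\zeta$ with probability $1-\delta'$, for
$$k_1=\widetilde O(H^6/\zeta^2),\qquad k_2=\widetilde O\big((n+\log(1/\delta'))H^6/\zeta^2\big).$$

**Optimization.** The second derivative of $\Phi_t$ along any difference of two points of $\mathcal B$ is at most
$$\Gamma=8H^2(1+\kappa|C|/n)=\widetilde O(H^4).$$
We use the method of Frank & Wolfe (1956), starting at $0$, with $\alpha=\xi/(2\Gamma)$ and $\zeta=\xi/(4H)$. In each iteration, choose the vertex $y$ of $\mathcal B$ that minimizes the inner product with the estimated gradient, and replace $x$ by $x+\alpha(y-x)$.

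If $x^{\rm opt}$ minimizes $\Phi_t$ on $\mathcal B$, then $\langle\nabla\Phi_t(x),y-x^{\rm opt}\rangle\le\zeta H$. The optimality gaps therefore satisfy
$$\mathrm{gap}_{i+1}\le(1-\alpha)\mathrm{gap}_i+\alpha\zeta H+\alpha^2\Gamma/2=(1-\alpha)\mathrm{gap}_i+\alpha\xi/2.$$
As $\mathrm{gap}_0\le\Lambda$, the gap is at most $\xi$ after $\lceil\alpha^{-1}\ln(2\Lambda/\xi)\rceil=\widetilde O(H^6)$ iterations.

Take $\delta'$ to be $\delta$ divided by this number. Since $1/\zeta=\widetilde O(H^3)$, each iteration costs $\widetilde O(k_1k_2)=\widetilde O(nH^{24}\log(2/\delta))$. ∎

### D.2 Proof of Lemma 9

We use two known facts.

*Expander decomposition* (Saranurak & Wang, 2019, Theorem 1.2). Given a graph with $e$ edges and $\phi\in(0,1)$, a randomized algorithm partitions its vertices in time $O(e\log^4e/\phi)$. With high probability in $e$, every induced part has conductance at least $\phi$, and $O(\phi e\log^3e)$ edges join different parts.

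*Cheeger's inequality.* In a graph of conductance at least $\phi$, with $\bar h$ the degree-weighted mean of $h$,
$$\sum_u\deg(u)(h(u)-\bar h)^2\le\frac2{\phi^2}\sum_{\text{edges }\{u,u'\}}(h(u)-h(u'))^2.\tag{6}$$

**Preprocessing.** For each row $z$ and each $s'\in\operatorname{supp}p_z\setminus\{s_z\}$, create an *arc* $a=(z,s')$. It has endpoints $s_z$ and $s'$, and weight $\lambda_a=p_z(s')/\tau_z^2\le1$. Write $h_a=h(s_z)-h(s')$. Then
$$\frac{(Lh)_z}{\tau_z}=\sum_{a=(z,s')}\frac{p_z(s')}{\tau_z}h_a,\qquad\sum_a\lambda_ah_a^2\le NH\mathcal E(h).\tag{7}$$

Discard the arcs with $\lambda_a\le(\theta/(4Hn))^2$. A row has at most $n$ arcs, and $p_z(s')/\tau_z\le\sqrt{\lambda_a}$. So this changes the first sum in (7) by at most $\theta/2$.

Group the remaining arcs by the power of two $\lambda$ with $\lambda_a\in(\lambda/2,\lambda]$. Within a group, bundle the arcs that have the same pair of endpoints. Group the bundles in turn by the power of two $B$ for which their size lies in $(B/2,B]$. Treating bundles as edges gives $\widetilde O(1)$ simple graphs on $V\cup\{\bot\}$.

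Decompose each graph with $1/\phi=\widetilde O(1)$, chosen so that at most half of the edges are cut, and recurse on the cut edges. Once at most $e_0$ edges remain, make each of them a separate piece. There are $\widetilde O(1)$ calls, each on more than $e_0$ edges. A sufficiently large $e_0=\widetilde O(1)$ therefore makes the construction reliable.

The bundles are now partitioned into pieces of conductance at least $\phi$, with $\widetilde O(n)$ vertices in total. For every vertex of every piece, store the incident arcs of that piece in an array.

**Queries.** Compute $\bar h$ for each piece. For an arc in that piece, write
$$h_a=(h(s_z)-\bar h)-(h(s')-\bar h).$$
This splits the arc's term in the first sum of (7) into two terms, one for each endpoint. Sample every term attached to a vertex $u$ of the piece independently, with probability
$$\pi_u=\min\{1,\ 32\lambda(h(u)-\bar h)^2/\theta^2\}.$$
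Add each sampled term, divided by $\pi_u$, to the estimate for its row. By drawing geometric gaps in the arrays, this takes $\widetilde O(1)$ time per vertex and per sampled term.

The estimate is unbiased for the sum over the retained arcs. A term of the arc $(z,s')$ has zero variance if $\pi_u\in\{0,1\}$. Otherwise its variance is at most
$$\frac{p_z(s')\lambda_a(h(u)-\bar h)^2}{\pi_u}\le\frac{p_z(s')\theta^2}{32}.$$
Each row's estimate thus has variance at most $\theta^2/16$. By Chebyshev's inequality, it is within $\theta/2$ of its mean with probability at least $3/4$. The entrywise median of $O(\log(2N/\delta))$ repetitions is therefore within $\theta$ of $(Lh)_z/\tau_z$ for all $z$, with probability at least $1-\delta$. Rows that are never sampled have estimate zero and require no work.

It remains to count the sampled terms. By (6), the expected number in one piece and one repetition is at most
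$$\sum_uB\deg(u)\pi_u\le\frac{64B\lambda}{\phi^2\theta^2}\sum_{\text{edges }\{u,u'\}}(h(u)-h(u'))^2\le\frac{256}{\phi^2\theta^2}\sum_{a\text{ in the piece}}\lambda_ah_a^2.$$
Summing over the pieces and applying (7) gives the stated query time. ∎
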